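# The price of a finite memory in the prisoner's dilemma with errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine the undiscounted iterated prisoner's dilemma in which every move is reversed with a fixed probability $0<\varepsilon<1/2$. The executed moves are public, and each player uses a time-independent mixed strategy based on a finite number of recent rounds. We prove that if the shorter of the two memories has length $l$, the least frequency of intended defections in a Nash equilibrium is asymptotic to $\ln l/(2Jl)$, where $J=(1-2\varepsilon)\ln[(1-\varepsilon)/\varepsilon]$. The law is the same for all payoffs with $T>R>P>S$ and $2R>T+S$. We also find the limit shape of the set of equilibrium payoffs near mutual cooperation. Defections are needed because the players must copy the balance of their favours into recent moves before they forget it.

## I. Introduction

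Reciprocity requires memory. In the iterated prisoner's dilemma, one round of memory is enough for tit-for-tat [1] and for win-stay lose-shift [2]. When players make errors, however, an accidental defection cannot be told from a deliberate one, and punishing each of them wastes a fixed part of the payoff. A longer memory should help, because it allows the errors of one player to cancel those of the other.

Lipowski, Gontarek and Ausloos [3] treated long memories as a problem of statistical mechanics, with the memory length $l$ in the role of the system size. Their players keep the opponent's last $l$ moves in a sliding window and respond to the number of cooperative ones. They observed that a long memory benefits two equal players, whereas in an unequal pair the shorter memory earns more. They also suggested using patterns within the window and storing a player's own moves. This leads to a basic question. If every rule based on the window is allowed, how much cooperation can be sustained without giving either player a reason to change rules?

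Cooperative equilibria with longer memory have been studied for rare errors [4] and for strategies that look only at the opponent [5,6]. In particular, the simulations of [5] indicate that the order of the remembered moves matters. With unlimited memory and a fixed error rate, the folk theorem of Fudenberg, Levine and Maskin [7] gives nearly full cooperation. Finite memory can destroy cooperation in symmetric equilibria [8], but Hörner and Olszewski [9] recovered a folk theorem with finite memory and strategies that depend on calendar time. Related theorems hold for perfect or almost perfect monitoring [10,11]. These results say that a sufficiently long memory will do. Convergence rates are known in terms of the discount factor [12], but to our knowledge even the order of the loss as a function of $l$ has not been determined.

In the present paper we determine this loss, including its constant, for undiscounted payoffs, a fixed error rate and publicly observed moves. The least equilibrium frequency of intended defections is asymptotic to $\ln l/(2Jl)$. The reason is as follows. Players who seldom punish must keep an account of who owes whom. Up to logarithmic factors, this account has a range of order $l$ and changes by order $\sqrt l$ in $l$ rounds. About $\frac12\ln l$ nats must therefore pass from each window to the next. The only way to transmit them is to defect on purpose, and a defection carries at most $J$ nats, the capacity per unit cost of the noisy move [13]. We prove this bound and construct exact equilibria that attain it asymptotically. Encoding a state in moves is an established device for bounded memory [11], and entropy bounds on repeated play appear in [14,15]. Other borrowed tools are credited where they are used.

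## II. A prisoner's dilemma with errors and memory

In each round player $i=1,2$ intends a move $a_i$, either C (written 0) or D (written 1). Each move is reversed with probability $\varepsilon\in(0,1/2)$, independently of everything else. Both players see the *outcome* $y=(y_1,y_2)\in Y=\{0,1\}^2$, the pair of executed moves. Neither sees the opponent's intention. We write $j$ for the opponent of $i$.

The intended pairs CC, DC, CD and DD have expected payoffs $u=(R,R)$, $(T,S)$, $(S,T)$ and $(P,P)$, where

$$T>R>P>S,\qquad 2R>T+S. \tag{1}$$

If payoffs are attached to executed moves, then $T,R,P,S$ stand for their averages over the errors. For the usual values $5,3,1,0$, these averages satisfy (1) at every $\varepsilon$.

A *strategy with memory* $l_i$ is a function $\sigma_i:Y^{l_i}\to[0,1]$. It gives the probability of intending D after the last $l_i$ outcomes. It has no access to the round number, to past intentions or to a public lottery. We call it *reactive* if it depends only on the opponent's moves, as the rule of [3] does.

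Every outcome has probability at least $\varepsilon^2$, so the last $\max(l_1,l_2)$ outcomes form an irreducible Markov chain. Let $g=(g_1,g_2)$ be the stationary payoff, and let $\Delta=\mathbb E[\sigma_1+\sigma_2]$ be the stationary number of intended defections per round. The pair $\sigma$ is an *equilibrium* if neither player can raise its expected long-run average payoff by using any other strategy, of finite or infinite memory.

Put

$$J=(1-2\varepsilon)\ln\frac{1-\varepsilon}{\varepsilon},\qquad \gamma_l=\frac{\ln l}{2Jl}.$$

The changes of payoff per intended defection in DC, CD and DD are

$$e_1=(T-R,\,S-R),\qquad e_2=(S-R,\,T-R),\qquad e_3=\tfrac12(P-R,\,P-R).$$

If these three pairs have stationary frequencies $f_1,f_2,f_3$, then

$$g=(R,R)+f_1e_1+f_2e_2+2f_3e_3,\qquad \Delta=f_1+f_2+2f_3. \tag{2}$$

Finally, let

$$\mathcal E=\{x_1e_1+x_2e_2+x_3e_3:\ x_1,x_2,x_3\ge0,\ \ x_1+x_2+x_3\ge1\}.$$

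**Theorem.** *Fix $\varepsilon\in(0,1/2)$ and payoffs satisfying (1).*

*(i) As $l=\min(l_1,l_2)\to\infty$, every equilibrium satisfies*

$$\Delta\ge\frac{\ln l-3\ln\ln l-O(1)}{2Jl},$$

*with a constant that depends only on $\varepsilon$ and the payoffs. By (2), its payoff lies in $(R,R)+(1-o(1))\gamma_l\,\mathcal E$.*

*(ii) For every interior point $e^*$ of $\mathcal E$ and all sufficiently large $l$, the vector $(R,R)+\gamma_le^*$ is the payoff of an equilibrium with $l_1=l_2=l$.*

Thus $\mathcal E$ is the limit shape of the equilibrium payoffs near mutual cooperation.

**Corollary.** *Under the same assumptions, as $l=\min(l_1,l_2)\to\infty$, the extreme values over equilibria satisfy*

$$\inf\Delta\sim\gamma_l,\qquad 2R-\sup(g_1+g_2)\sim\min(2R-T-S,\ R-P)\,\gamma_l .$$

From now on we subtract $R$ from all payoffs, so that $R=0$. We write $\mathbf 1=(1,1)$, $\Lambda=\ln l$ and $c_0=\min(T,P-S)>0$. Inequalities between vectors are coordinatewise.

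*Proof of the corollary.* A strategy with memory $l$ is also one with any longer memory. The second formula therefore follows by maximizing the sum of the coordinates over $\mathcal E$. For the first, apply (ii) to $e^*=e_1-\eta\mathbf 1$ with small $\eta>0$. The vector $(-S,T)$ is orthogonal to $e_1$ and has negative scalar products with $e_2$ and $e_3$. Hence (2) gives $f_2+f_3=O(\eta\gamma_l)$, and then $f_1=(1+O(\eta))\gamma_l$. Let $\eta\to0$ and use (i). ∎

### A. Promises

We use the recursive description of equilibria [16]. A *promise* $w\in\mathbb R^2$ represents the players' future earnings in excess of $g$ per round. A pair $\alpha$ of mixed moves and a function $w':Y\to\mathbb R^2$ *support* $w$ if, for $i=1,2$ and both moves $a_i$,

$$u_i(a_i,\alpha_j)-g_i+\mathbb E_{a_i,\alpha_j}w_i'(y)\le w_i,\quad\text{with equality if }\alpha_i\text{ uses }a_i. \tag{3}$$

For a window $h$, let $hy$ be the window obtained by appending $y$ and dropping the oldest entry.

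**Lemma 1.** *(a) Suppose that $l_1=l_2=l$, that $g\in\mathbb R^2$, and that $W:Y^l\to\mathbb R^2$ is such that $\sigma(h)$ and $y\mapsto W(hy)$ support $W(h)$ for every $h$. Then $\sigma$ is an equilibrium with payoff $g$.*

*(b) If $\sigma$ is an equilibrium with payoff $g$, then (3) holds for $i=1$ at every window, with a promise $W_1$ that depends only on the last $l_2$ outcomes. If $\sigma_2$ is reactive, $W_1$ can be taken to depend only on the last $l_2$ moves of player 1.*

*Proof.* For (a), sum (3) over the rounds and use that $W$ is bounded.

For (b), observe as in [17] that player 1 faces a Markov decision problem whose state is the memory content of player 2. This problem is finite and irreducible under every stationary policy. Its average-payoff optimality equation therefore has a solution $(g^*,W_1)$, where $g^*$ is the optimal payoff [18, Sec. 8.4]. In equilibrium $g^*=g_1$, which gives the inequalities in (3). The slack of the move actually chosen has stationary mean $g^*-g_1=0$. Every window has positive probability, so this slack always vanishes. ∎

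### B. Reactive players

A short argument shows that the players must remember their own moves. The resulting loss is of the kind familiar from [19].

**Proposition.** *In an equilibrium of two reactive strategies, with any memory lengths, either both players always intend D, or $g_i\le-\varepsilon c_0/(1-2\varepsilon)$ for $i=1,2$.*

*Proof.* If one player always intends D, so does the other. Otherwise player 1 uses C after some sequence of the opponent's moves, and that sequence can occur together with any sequence $h$ of its own moves. By Lemma 1(b), C is then optimal at every $h$, so $(1-2\varepsilon)[W_1(h0)-W_1(h1)]\ge c_0$. At a maximizer $h$ of $W_1$,

$$g_1=u_1(\mathrm C,\sigma_2(h))+(1-\varepsilon)W_1(h0)+\varepsilon W_1(h1)-W_1(h)\le-\frac{\varepsilon c_0}{1-2\varepsilon}.$$

The same applies to player 2. ∎

## III. Information bound

In this section we prove part (i) of the theorem. We may assume that $l=l_2$ and $\Delta\le2\gamma_l$. Consider stationary play and put $X_t=W_1(y_{t-l},\dots,y_{t-1})$, with $W_1$ from Lemma 1(b).

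### A. Spread of the promise

By (3), the mean of $X_{t+1}-X_t$ given the past is $g_1-u_1(\sigma)$. The expected absolute value of this drift is at most $2U\Delta$, where $U=\max|u_1|$.

Fix $z\in\mathbb R$. The quantity

$$|X_k-z|-|X_0-z|-\operatorname{sgn}(X_0-z)\,(X_k-X_0)$$

is nonnegative. It is at least $|X_k-z|$ when $z$ lies weakly between $X_0$ and $X_k$. Its first two terms cancel in the mean by stationarity, and the drift bounds the third. Hence

$$\mathbb E\big[\,|X_k-z|\,;\ z\text{ between }X_0\text{ and }X_k\big]\le2Uk\Delta. \tag{4}$$

Whenever $\sigma_1<1$, the move C is optimal. By (3), two of the four possible values of $X_1$ then differ by at least $c_0$. Thus $|X_1-X_0|\ge c_0/2$ with conditional probability at least $\varepsilon^2$. If $X_0$ lies in an interval $I$ of length $c_0/4$, such a step overshoots an endpoint of $I$ by at least $c_0/4$. Applying (4) with $k=1$ to both endpoints gives

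$$\tfrac14\varepsilon^2c_0\,\mathbb P(X_0\in I,\ \sigma_1<1)\le4U\Delta .$$

Also $\mathbb P(\sigma_1=1)\le\Delta$. There is therefore a constant $A$ such that, for every interval $I$,

$$\mathbb P(X_0\in I)\le A\Delta(1+|I|). \tag{5}$$

### B. Information passed between windows

Put $\theta=l^{-1/2}\Lambda^{3/2}$, which exceeds $2A\Delta$ for large $l$. By (5), the finitely many values of $X_0$ can be grouped into consecutive cells, each of probability between $\theta$ and $3\theta$. There are at most $1/\theta$ cells, and by (5) each has diameter at least $\theta/(2A\Delta)$.

Apply (4) with $k=l$ to the two extreme points of a cell. It shows that $X_0$ and $X_l$ lie on opposite sides of that cell with probability at most $8AUl\Delta^2/\theta$. Let $G$ be the event that they lie in equal or adjacent cells. Then

$$\mathbb P(G)\ge1-8AUl\Delta^2/\theta^2=1-O(1/\Lambda).$$

For two independent copies of $X_0$, the same event has probability at most $9\theta$. The data-processing inequality now bounds the mutual information:

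$$\mathcal I(X_0;X_l)\ge\mathbb P(G)\ln\frac1{9\theta}-\ln2\ge\tfrac12\Lambda-\tfrac32\ln\Lambda-O(1). \tag{6}$$

On the other hand, $X_0$ is a function of the state $h_0$ of the Markov chain at time 0, and $X_l$ is a function of $y_0,\dots,y_{l-1}$. Let $\mathbb Q$ be the law of these $l$ outcomes when both players always intend C. Since $\mathbb Q$ does not depend on $h_0$,

$$\mathcal I(X_0;X_l)\le\mathbb E\,\mathrm{KL}\big(\mathbb P(y_0,\dots,y_{l-1}\in\cdot\mid h_0)\,\big\|\,\mathbb Q\big).$$

The relative entropy of an executed move under intention D, with respect to intention C, equals $J$. By convexity, each round contributes at most $J(\sigma_1+\sigma_2)$ in the chain rule. Thus $\mathcal I(X_0;X_l)\le Jl\Delta$. Together with (6), this proves part (i). ∎

## IV. Construction of equilibria

We now prove part (ii). The players normally keep their promise near a disc of radius $K$. From time to time they hold a short *session*, in which the promise can be written into their moves. The outcomes themselves determine when sessions begin.

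Write $e^*=e-2\eta\mathbf 1$ with $e\in\mathcal E$ and $\eta>0$, and put

$$N=\frac{\Lambda}{2J},\qquad g=\frac Nl\,e^*,\qquad b=N(e-\eta\mathbf 1),\qquad K=l\Lambda^{-1/2}.$$

The vector $b$ is the budget for writing the promise once. Let $n$ be the power of 2 with $l\Lambda^{-1/4}\le n<2l\Lambda^{-1/4}$. Throughout, $l$ is large, and implied constants depend only on $\varepsilon$, the payoffs, $e$ and $\eta$.

Let $\Gamma$ be the cone spanned by $e_1$ and $e_2$. In the coordinates $\tau=(w_1-w_2)/2$ and $H=(w_1+w_2)/2$, it is $\{H\le-\vartheta|\tau|\}$, where $\vartheta=-(T+S)/(T-S)\in(0,1)$. It contains the negative quadrant and $\mathcal E$. Define

$$\Omega=\{z:|z|\le K\}+\Gamma=\{H\le\omega(\tau)\}.$$

The graph of $\omega$ is a circular arc continued by two tangent half-lines. Hence $|\omega'|\le\vartheta$, and $\omega'$ has Lipschitz constant $O(1/K)$.

We call $\Phi(w)=\omega(\tau)-H$ the *depth* of $w$, and $\lambda(w)=-\nabla\Phi(w)=\frac12(1-\omega',1+\omega')$ its *normal*. Every normal satisfies

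$$\lambda\cdot\mathbf 1=1,\qquad \lambda_1,\lambda_2\ge(1-\vartheta)/2,\qquad \lambda\cdot u(a)\le0\ \text{ for all }a.$$

The depth is 1-Lipschitz and does not decrease when a vector of $\Gamma$ is added. Moreover,

$$\Phi(w-s\mathbf 1)=\Phi(w)+s,\qquad \Phi(w+x)=\Phi(w)-\lambda(w)\cdot x+O(|x|^2/K). \tag{7}$$

### A. Single rounds

Call a pair $(\alpha,\xi)$, with $\xi:Y\to\mathbb R^2$, *admissible* if $\mathbb E_{a_i,\alpha_j}\xi_i\ge u_i(a_i,\alpha_j)$ for all $i$ and $a_i$, with equality for the moves used. Then $\alpha$ and $w'=w+g-\xi$ support $w$, whatever $w$ is. Part (a) of the next lemma combines the transfers of [7] with Blackwell's approachability inequality [20].

**Lemma 2.** *There is $\kappa>0$ such that the following hold, with $V$ the triangle with vertices $0,\kappa e_1,\kappa e_2$ and with $\xi$ uniformly bounded.*

*(a) For every $z\in\mathbb R^2$ and $v\in V$, some admissible pair has $|z+v-\xi(y)|^2\le|z|^2+O(1)$ for all $y$.*

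*(b) For every $\hat y\in Y$ and $|x|\le2$, some admissible pair has $\xi(\hat y)=x$.*

*Proof.* (a) Write $z=|z|\nu$ with $|\nu|=1$. It suffices to arrange $\nu\cdot\xi(y)\ge\max_{v\in V}\nu\cdot v$ for all $y$. For a pure pair $a$, put

$$\xi(y)=u(a)+\phi_1(y_1)\Big(1,-\frac{\nu_1}{\nu_2}\Big)+\phi_2(y_2)\Big(-\frac{\nu_2}{\nu_1},1\Big),\qquad \phi_i(y_i)=\frac{\max(T,P-S)}{1-2\varepsilon}\,(y_i-\varepsilon),$$

omitting the term with $\phi_i$ if $a_i=\mathrm D$. This pair is admissible, and $\nu\cdot\xi\equiv\nu\cdot u(a)$.

For $\nu$ in small fixed neighbourhoods of $(1,0)$ and $(0,1)$, take DC and CD respectively. Near $(-1,0)$ and $(0,-1)$ take DD, for which $\nu\cdot u\ge|P|/2$. For all other $\nu$, take whichever of CC, DC and CD maximizes $\nu\cdot u$. All denominators that occur are bounded away from zero. The required inequality holds if $\kappa\le1$ and $\kappa|e_1|\le|P|/2$.

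(b) Let $\pi_\alpha\le(1-\varepsilon)^2$ be the probability of $\hat y$ under $\alpha$, and put $\beta(\alpha)=(u(\alpha)-x)/(1-\pi_\alpha)$. This is continuous in $\alpha$. By Kakutani's theorem, some $\alpha$ is a Nash equilibrium of the one-round game $a\mapsto u(a)+\beta(\alpha)\pi_a$. Take $\xi(y)=u(\alpha)-\beta(\alpha)(1_{\{y=\hat y\}}-\pi_\alpha)$. ∎

### B. A clock made from the outcomes

Fix an arbitrary two-sided sequence of outcomes. Call a time $t$ *periodic* if the word $y_{t-2n-1}\cdots y_{t-1}$ has a period at most $n$. If $p$ is its least period, define the *prediction* $\hat y_t=y_{t-p}$. If $t+1$ is also periodic, with period $p'\le n$, then the prediction is correct, because

$$y_t=y_{t-p'}=y_{t-p'-p}=y_{t-p}. \tag{8}$$

The following is a quantitative form of Krieger's marker lemma [21], obtained by the colour reduction of Cole and Vishkin [22].

**Lemma 3.** *One can declare certain times to be ticks so that:*

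1. *whether $t$ is a tick is a fixed function of $y_{t-19n},\dots,y_{t-1}$;*
2. *distinct ticks are at least $n$ apart;*
3. *every nonperiodic time is within distance $\rho=O(n\ln\ln n)=o(l)$ of a tick.*

*Proof.* Let $M_0$ be the set of nonperiodic times, each labelled by its word of $4n+2$ bits. Two such times at distance at most $n$ have different labels, since otherwise that distance would be a period.

Suppose that $2^r<n$ and that the points of $M_r\subseteq M_0$ are at least $2^r$ apart. Join those at distance less than $2^{r+1}$. This gives disjoint paths, properly coloured by the labels. Recolour each point by the first position at which its binary colour differs from that of its left neighbour, together with its own bit there. A point with no left neighbour uses position 1. The new colouring is proper: neighbours that choose the same position have different bits there.

Three recolourings leave $Q=O(\ln\ln n)$ colours. Let $M_{r+1}$ consist of the points whose colour is smaller than the colours of all their neighbours. These points are at least $2^{r+1}$ apart. Following decreasing colours leads from any point of $M_r$ to $M_{r+1}$ in at most $Q$ edges. Membership in $M_{r+1}$ is determined by $M_r$ and its labels within distance $4\cdot2^{r+1}$.

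At $2^r=n$, membership thus depends only on the words at times within distance $8n$, and every point of $M_0$ is within $2Qn$ of $M_r$. Take $M_r+8n$ as the set of ticks and $\rho=(2Q+8)n$. ∎

### C. Writing with defections

The *messages* are the integers $m$ with $|m|\le2\sqrt K$, together with a blank $*$. There are fewer than $\sqrt l$ of them. In this subsection the players act as a team.

**Lemma 4.** *There are $k_1=O(\Lambda)$ and a decoder assigning a message $\hat m$ to each word in $Y^{k_1}$, with the following property. For every message $m$ and normal $\lambda$, some joint policy has $\mathbb P(\hat m\ne m)\le l^{-2}$ and*

$$\mathbb E\sum_t\lambda\cdot u(a_t)\ge\begin{cases}\lambda\cdot b,&m\ne*,\\-1,&m=*.\end{cases}$$

*Proof.* The word has three blocks. In the first, of length $\lceil\sqrt\Lambda\rceil$, the players repeat one pair of moves. They use CC for the blank. Otherwise they use the pair $a^{(r)}\in\{\mathrm{DC},\mathrm{CD},\mathrm{DD}\}$ whose index $r\in\{1,2,3\}$ maximizes $\lambda\cdot e_r$. Since $e\in\mathcal E$ and all three products are nonpositive, $\lambda\cdot e_r\ge\lambda\cdot e$. Majority decoding identifies the pair with error $e^{-c\sqrt\Lambda}$ for some $c>0$.

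In the second block they play CC for the blank, and otherwise send $m$ using the two letters CC and $a^{(r)}$. We use Shannon's theorem with an input constraint [23, Sec. 7.3]. Let $\mathcal I(f)$ be the mutual information of one round when $a^{(r)}$ has probability $f$. The theorem states that at every rate below $\mathcal I(f)$ there are codes whose words contain a fraction at most $f$ of that letter, and whose maximal error tends to zero with the length.

Here $\mathcal I(f)=J_rf-O(f^2)$, with $J_1=J_2=J$ and $J_3=2J$. For any $\eta'>0$, a small fixed $f$ therefore gives a code of length $O(\Lambda)$ and error $o(1)$, with at most $(1+\eta')\Lambda/(2J_r)$ letters $a^{(r)}$ in each word. We pad the three codes with CC to a common length. For small $\eta'$, this block contributes at least

$$(1+\eta')N\lambda\cdot e_r\ge N\lambda\cdot e-\eta N/2.$$

The third block confirms or corrects the provisional message read from the first two, much as in [24]. Only player 1 defects in it. A greedy choice starting from the zero word gives exponentially many binary words of length $k'$ at mutual distance at least $k'/4$. Nearest-word decoding confuses two given words with probability at most $[4\varepsilon(1-\varepsilon)]^{k'/8}$. With $k'=O(\Lambda)$ we thus obtain a word for each message, and the zero word for "confirm", with maximal error at most $l^{-2}$. Player 1 confirms if the provisional message is right, and sends $m$ otherwise.

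The expected cost of the first and third blocks is $o(\Lambda)$. For the blank, the whole expected cost is $O(\Lambda e^{-c\sqrt\Lambda})$. ∎

### D. Sessions

We next make writing compatible with each player's own interest. A session lasts $k=k_0+k_1+2k_2=O(\Lambda)$ rounds and has four parts, in this order:

- $k_0$ rounds of *rounding*;
- $k_1$ rounds for the *message*, from which $\hat m$ is decoded;
- $k_2$ rounds for the *veto of player 1*;
- $k_2$ rounds for the *veto of player 2*.

Choose $k_0$ with $(1+\varepsilon/2)^{k_0}\ge2\sqrt K$. Choose $k_2$ odd, such that errors affect the majority of $k_2$ moves with probability at most $1/(20K)$. Let $\chi_i=1$ if most executed moves of player $i$ in its veto part are D, and $\chi_i=0$ otherwise.

Given a normal $\lambda$, assign to each round a vector $d$ with $\lambda\cdot d=1$. In the first two parts, $d=\mathbf 1$. In the veto part of player $i$, $d_i=0$ and $d_j=1/\lambda_j$. The matrix of error probabilities is invertible, so there is a unique function $\xi^\lambda$ for that round with

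$$\mathbb E_a\xi^\lambda=u(a)-(\lambda\cdot u(a))\,d\quad\text{for all }a.$$

It is bounded and Lipschitz in $\lambda$, and $\lambda\cdot\xi^\lambda\equiv0$. Let $\Xi^\lambda$ be the sum of $g-\xi^\lambda(y)$ over the rounds of the session played so far. For all outcomes,

$$|\Xi^\lambda|=O(\Lambda),\qquad \lambda\cdot\Xi^\lambda=o(1),\qquad |\Xi^\lambda-\Xi^{\lambda'}|=O(\Lambda|\lambda-\lambda'|). \tag{9}$$

We call $x=w-\Xi^\lambda$ the *net promise relative to* $\lambda$. In terms of net promises, condition (3) is unchanged except that $u(a)-g$ is replaced by the *net payoff*

$$(\lambda\cdot u(a))\,d. \tag{10}$$

Thus the players have identical net payoffs in the first two parts, and each has net payoff zero during its own veto part.

For $m\ne*$, let $q_m$ be the point of $\partial\Omega$ with $\tau(q_m)=m\sqrt K$. The point $q_*$ is specified in Lemma 5. All coordinates of these points lie in $[-4K,4K]$. Put $\lambda^m=\lambda(q_m)$. The promise at the end of the session is defined to be

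$$F=q_{\hat m}+\Xi^{\lambda^{\hat m}}-20K(\chi_2,\chi_1). \tag{11}$$

If $\hat m\ne*$, this depends only on the outcomes of the session, which is what allows earlier rounds to be forgotten. We have $|F|=O(K)$. Since the last term of (11) belongs to $\Gamma$, Eqs. (7) and (9) give

$$\Phi(F-\zeta)\ge\Phi(q_{\hat m}-\zeta)-1\qquad\text{for }|\zeta|\le\Lambda^2. \tag{12}$$

Call a promise *attainable* at a moment of the session if it can be continued, after all possible later outcomes, by moves and promises that satisfy (3) and end with $F$.

**Lemma 5.** *There is a constant $A_1$ such that a promise $w$ with $|w|\le2K$ is attainable at the start of a session in either of the following cases:*

*(a) (silent session) $q_*=w+3\cdot\mathbf 1$;*

*(b) (writing session) $q_*=0$ and $\Phi(w-b)\ge A_1$.*

*Proof.* We work backwards through the session.

*Vetoes.* Use net promises relative to $\lambda=\lambda^{\hat m}$. In its own veto part, player $i$ intends D independently in each round with probability $p_i$, while player $j$ maximizes its current net payoff (10). Player $i$ is indifferent, and player $j$ cannot influence $\chi_i$, so (3) holds. This way of letting each player set the other's payoff follows [19]. The net promise of player $j$ before the vetoes is

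$$(q_{\hat m})_j-20K\,\mathbb P_{p_i}(\chi_i=1)+\frac{k_2}{\lambda_j}\max_{a_j}\lambda\cdot u(p_i,a_j).$$

It is continuous in $p_i$ and independent of $p_j$. It is at least $(q_{\hat m})_j-1$ at $p_i=0$, and below $-15K$ at $p_i=1$. So at the end of the message part, every net promise $x$ with

$$-15K\mathbf 1\le x\le q_{\hat m}-\mathbf 1 \tag{13}$$

is attainable.

*Message.* Fix $m$ and use net promises relative to $\lambda^m$. Given $x$ with $-5K\mathbf 1\le x\le q_m-\mathbf 1$, prescribe at the end of this part the net promise $x$ if $\hat m=m$, and $x-9K\mathbf 1$ otherwise. In the first case (13) holds directly. In the second, the coordinates lie in $[-14K,-5K]$, and passing from $\lambda^m$ to $\lambda^{\hat m}$ changes them by $O(\Lambda)$. So (13) holds again.

Up to additive constants, both players now maximize the same quantity,

$$\mathbb E\sum_t\lambda^m\cdot u(a_t)-9K\,\mathbb P(\hat m\ne m).$$

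A jointly optimal policy found by backward induction therefore satisfies (3) after every history. Its value is nonpositive and independent of $x$. By Lemma 4 it is at least $\lambda^m\cdot b-1$ for $m\ne*$, and at least $-2$ for the blank. Varying $x$, we can attain at the start of the message part every net promise between $-5K\mathbf 1$ and $r_m$, where

$$r_m=q_m+(\lambda^m\cdot b-2)\mathbf 1\quad(m\ne*),\qquad r_*=q_*-3\cdot\mathbf 1. \tag{14}$$

In case (a) we have $w=r_*$. The players intend CC during rounding and keep the net promise relative to $\lambda^*$ equal to $w$. Since CC maximizes (10), this proves (a).

*Rounding in case (b).* Use net promises relative to $\lambda(w)$, starting from $x=w$. Put $\Psi(x)=\Phi(x-b)$. Let $m(x)$ be an integer nearest to $\tau(x)/\sqrt K$, and let $\tilde x=r_{m(x)}-\mathbf 1$. By (7), $\Psi(\tilde x)=3+o(1)$.

Since $|\tau(x)-\tau(\tilde x)|\le\sqrt K/2$ and $|\omega'|\le1$, each coordinate of $x-\tilde x$ is within $\sqrt K$ of $\Psi(\tilde x)-\Psi(x)$. Consequently $x\le\tilde x$ if $\Psi(x)\ge2\sqrt K$, and $|x-\tilde x|=O(\sqrt K)$ if $0\le\Psi(x)\le2\sqrt K$.

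The players intend CC throughout. If $x\le\tilde x$, the net promise stays where it is. Otherwise it moves to

$$x'=x+\psi(y)(x-\tilde x),\qquad \psi(y)=\frac{(y_1-\varepsilon)(y_2-\varepsilon)}{\varepsilon(1-\varepsilon)}.$$

The mean of $\psi$ vanishes if at least one player intends C, and CC maximizes (10). Hence (3) holds.

If $y_1\ne y_2$, then $\psi=-1$, so the net promise reaches $\tilde x$ and stops. Otherwise $\varepsilon\le\psi\le1/\varepsilon$, and two applications of (7) give

$$\Psi(x')=\Psi(x)+\psi\,[\Psi(x)-\Psi(\tilde x)]+O(1)\ge(1+\varepsilon/2)\Psi(x),$$

provided that $\Psi(x)\ge A_1$ and $A_1$ is a large constant. By the choice of $k_0$, we therefore have $x\le\tilde x$ at the end of rounding, whatever the outcomes.

The total displacement is $O(\Lambda\sqrt K)$. Since $|\tau(w)|\le\sqrt2K$, the integer $m(x)$ is always a valid message, and $x\ge-3K\mathbf 1$. The final message $m=m(x)$ satisfies $|\lambda^m-\lambda(w)|=O(\Lambda/\sqrt K)$, because normals depend only on $\tau$. By (9), passing to $\lambda^m$ changes the net promise by $o(1)$. It then lies between $-5K\mathbf 1$ and $r_m$, so it is attainable. ∎

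### E. The strategies

Put $\rho'=2\rho+3n$ and $l'=l-\rho'-21n$, so that $l'\sim l$. We define moves and promises along an arbitrary two-sided sequence of outcomes. Every choice left open in the lemmas is fixed once and for all as a function of its data.

Each tick $t$ starts a session, which ends at time $t+k$. A session with $\hat m\ne*$ is a *record*. We use three further notions, all determined by earlier outcomes.

- The *age* $s_t$ is the time since the last record ended, capped at $l'$. It equals $l'$ if there has been no record.
- The *countdown* $c_t$ equals $n/2$ at the end of a session and decreases by one per round until it reaches zero. It is zero if there has been no session.
- The time $t$ is *quiet* if all of $t-n,\dots,t$ are periodic and none is a tick.

The countdown vanishes at ticks and at quiet times.

Write $\bar w_t=w_t-s_tg$. Outside sessions, an admissible pair gives

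$$\bar w_{t+1}=\bar w_t+\hat g_t-\xi(y_t),\qquad \hat g_t=g\,1_{\{s_t=l'\}}\in\tfrac12V.$$

The rules of play are as follows.

1. At a tick, the players carry out a silent session if $s_t<l'$, and a writing session if $s_t=l'$.
2. At a quiet time, they use Lemma 2(b) with $\xi(\hat y_t)=\hat g_t+\bar w_t/\max(1,|\bar w_t|)$. A correct prediction then moves $\bar w$ straight towards 0 by the distance $\min(1,|\bar w|)$.
3. In any other round outside a session, they write $\bar w_t=z+c_tv$ with $v\in\frac12V$ and $|z|$ minimal, taking $v=0$ if $c_t=0$. They use Lemma 2(a) for $z$ and $v+\hat g_t$.

To start these rules we need times at which the promise is known. Call $t$ a *renewal* in either of two cases:

- A record or a writing session ends at $t$. We then set $w_t=F$, which depends only on the outcomes of that session.
- All of $t-n,\dots,t$ are quiet. We then set $\bar w_t=0$.

**Every window contains a renewal.** We claim that the last $l$ outcomes before any time $t$ determine a renewal in $[t-l+21n,\,t]$, its promise, and all ticks, quiet times, countdowns and ages from that renewal to $t$.

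By Lemma 3 they determine the ticks, quiet times, countdowns and ends of records in this interval. If a record ends in it, that record is the required renewal and fixes the later ages. Otherwise the age equals $l'$ throughout $[t-\rho',t]$. A tick in $[t-\rho',t-k]$ then starts a writing session that ends by time $t$. If there is no such tick, Lemma 3 shows that all times from $t-\rho'+\rho$ to $t-\rho'+\rho+2n$ are periodic. The last of them is a renewal of the second kind. This proves the claim.

**The rules can be followed from one renewal to the next.** At every time not strictly inside a session, define the excess

$$\delta_t=\big(\operatorname{dist}(\bar w_t,\tfrac12c_tV)-K\big)^+.$$

At the end of a session, $|\bar w_t|=O(K)=o(n)$. The projection of $\bar w_t$ on $\Gamma$ then lies in $\frac12c_tV$, so $\delta_t=\operatorname{dist}(\bar w_t,\Omega)$. Note also that, for $s\ge0$, a point of depth at least $-s$ is within $\sqrt2\,s$ of $\Omega$.

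At a renewal we have $\delta_t\le\sqrt2$. For a record this follows from (12) with $\zeta=0$. For a writing session decoded as blank, it follows from (12) with $\zeta=l'g$ and $q_*=0$. For a renewal of the second kind it is immediate.

We show by induction that $\delta_t=O(\sqrt\Lambda)$ until the next renewal, which comes within $l$ rounds. The excess can grow in three ways.

- Rule 3 increases it by $O(1/K)$, since $\bar w_{t+1}-c_{t+1}v=z+v+\hat g_t-\xi(y_t)$.
- Rule 2 increases it only after a wrong prediction, and then by $O(1)$. By (8) the next time is nonperiodic, so these events are more than $n$ rounds apart.
- A silent session decoded as blank increases it by $O(1)$. To see this, write its initial promise as $w_t=z+\zeta$ with $|z|\le K$ and $|\zeta-s_tg|\le\delta_t$. Then $q_*-\zeta=z+3\cdot\mathbf 1$, and (12) gives $\Phi(F-\zeta)\ge-4$. The vector $s_tg$ changes by $o(1)$ during the session.

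Sessions begin at least $n$ rounds apart, so the total growth is $O(l/K+l/n)=O(\sqrt\Lambda)$.

At each tick it follows that $|\bar w_t|\le K+O(\sqrt\Lambda)$, and hence $|w_t|\le2K$. If $s_t=l'$, then

$$w_t-b=\bar w_t+l'g-b=\bar w_t-\eta N\mathbf 1+o(\Lambda).$$

Its depth is at least $\eta N-o(\Lambda)\ge A_1$. Thus Lemma 5 applies to every session, which closes the induction.

The rules also produce the promise assigned to the next renewal. At the end of a session this holds by Lemma 5. A renewal of the second kind is preceded by $n>2K$ quiet rounds, all correctly predicted by (8), so rule 2 has brought $\bar w$ to zero.

**End of the proof.** We have defined moves and promises that satisfy (3) at all times, and the same ones are obtained by starting from any earlier renewal. By the claim, those at time $t$ are fixed functions $\sigma$ and $W$ of the last $l$ outcomes. Every finite word occurs in some two-sided sequence, so (3) holds at every window. By Lemma 1(a), $\sigma$ is an equilibrium with payoff $g=\gamma_le^*$. This proves part (ii). ∎

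## V. Conclusions

We have determined the asymptotic cost of a finite memory in the undiscounted prisoner's dilemma with a fixed error rate and public moves. The least equilibrium frequency of intended defections is $(1+o(1))\ln l/(2Jl)$. It is set by the shorter memory and by the capacity per unit cost of a noisy move. The payoffs enter only when defections are converted into losses. The extension suggested in [3], storing a player's own moves, is decisive: two reactive players lose a fixed amount however long their memories are.

The result describes the limit of what equilibrium behaviour can achieve. Our strategies need very large $l$, need not be symmetric, and rely on indifference at some histories. We do not claim that evolution or learning would find them. It would be interesting to know the corresponding law for players who retain only the counts of the four outcomes, and for errors of perception, where the two players no longer see the same window.

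## References

[1] R. Axelrod, *The Evolution of Cooperation* (Basic Books, New York, 1984).

[2] M. Nowak and K. Sigmund, Nature **364**, 56 (1993).

[3] A. Lipowski, K. Gontarek, and M. Ausloos, *Statistical mechanics approach to a reinforcement learning model with memory*, arXiv:0804.0742.

[4] C. Hilbe, L. A. Martinez-Vaquero, K. Chatterjee, and M. A. Nowak, Proc. Natl. Acad. Sci. USA **114**, 4715 (2017).

[5] N. E. Glynatsi *et al.*, *Conditional cooperation with longer memory*, arXiv:2402.02437.

[6] F. Lesigang, C. Hilbe, and N. E. Glynatsi, *Characterisation of reactive Nash equilibria in repeated additive games*, arXiv:2606.27653.

[7] D. Fudenberg, D. Levine, and E. Maskin, Econometrica **62**, 997 (1994).

[8] H. L. Cole and N. R. Kocherlakota, Games Econ. Behav. **53**, 59 (2005).

[9] J. Hörner and W. Olszewski, Q. J. Econ. **124**, 1773 (2009).

[10] G. J. Mailath and W. Olszewski, Games Econ. Behav. **71**, 174 (2011).

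[11] M. Barlo, G. Carmona, and H. Sabourian, J. Econ. Theory **163**, 728 (2016).

[12] J. Hörner and S. Takahashi, J. Econ. Theory **165**, 332 (2016).

[13] S. Verdú, IEEE Trans. Inf. Theory **36**, 1019 (1990).

[14] O. Gossner, P. Hernández, and A. Neyman, Econometrica **74**, 1603 (2006).

[15] R. Peretz, Games Econ. Behav. **74**, 332 (2012).

[16] D. Abreu, D. Pearce, and E. Stacchetti, Econometrica **58**, 1041 (1990).

[17] W. H. Press and F. J. Dyson, Proc. Natl. Acad. Sci. USA **109**, 10409 (2012).

[18] M. L. Puterman, *Markov Decision Processes* (Wiley, New York, 1994).

[19] J. C. Ely and J. Välimäki, J. Econ. Theory **102**, 84 (2002).

[20] D. Blackwell, Pacific J. Math. **6**, 1 (1956).

[21] W. Krieger, Ergodic Theory Dynam. Systems **2**, 195 (1982).

[22] R. Cole and U. Vishkin, Inf. Control **70**, 32 (1986).

[23] R. G. Gallager, *Information Theory and Reliable Communication* (Wiley, New York, 1968).

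[24] H. Yamamoto and K. Itoh, IEEE Trans. Inf. Theory **25**, 729 (1979).
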